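# Strong global convergence and near-optimal iteration complexity of the untruncated Hestenes–Stiefel and Dai–Liao methods under a two-sided nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the choice of step lengths can achieve for the Hestenes–Stiefel and Dai–Liao conjugate gradient methods on nonconvex problems. The conjugate gradient parameter is never truncated. The formula is used in division-free form, and it is replaced by the negative gradient only if it returns exactly the zero vector. For every twice continuously differentiable function with a bounded initial level set, we construct a line search under which the whole sequence of gradients tends to zero. The same line search reaches $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ iterations, with no explicit dependence on the dimension. No choice of step lengths improves this worst-case bound by more than the logarithmic factor. The line search is nonmonotone, takes steps of either sign, and is idealized in the sense that it locates roots and minimizers on a line exactly.

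*2020 Mathematics Subject Classification.* 90C30, 90C26, 90C60.

*Keywords.* Nonconvex optimization, Conjugate gradient method, Strong global convergence, Iteration complexity, Line search.

## 1. Introduction

Consider the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ is smooth and possibly nonconvex. A conjugate gradient (CG) method generates $x_{k+1}=x_k+\alpha_kd_k$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Dai–Liao (DL) family [6] is

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-ts_k)}{d_k^Ty_k}\,d_k, \tag{1}$$

with a fixed parameter $t\ge0$. The member $t=0$ is the method of Hestenes and Stiefel (HS) [11].

These methods can fail on nonconvex functions. Powell [13] gave a bounded nonconvergent run under exact line search. Recently Diao [7] gave unbounded runs that satisfy the strong Wolfe conditions with any prescribed constants. The usual remedy is to change the direction. Truncation of the CG parameter gives $\liminf\|g_k\|=0$ [6, 8, 10], and restart tests give complexity bounds [4].

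Another approach keeps the direction and changes the line search. The closest result of this kind is due to Grippo and Lucidi [9], who obtained $\lim\|g_k\|=0$, called *strong global convergence*, for the Polak–Ribière method. There a short step makes the CG parameter small. This does not work for (1), whose numerator and denominator tend to zero together. Dai [5] raised the question of whether some line search makes the HS method globally convergent.

Following [14], Bojari and Eslahchi [1] proposed a modified weak Wolfe–Powell line search intended to give strong global convergence for general smooth functions. They suggested in [1, Remark 4.4] that it also applies to the DL family. However, their first condition implies

$$f(x_{k+1})\le f(x_k)-\delta e^{-\|s_k\|^2/2}$$

with a fixed $\delta>0$. On a bounded level set this can hold only finitely often. The existence proof in [1, Theorem 4.1] overlooks a discontinuity at step length zero. So it remains to decide whether a line search can give the DL family strong global convergence, and at what rate.

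Our contributions, for $C^2$ functions with a bounded initial level set, are the following.

- We construct a line search under which (1), in the division-free form (2) below, satisfies $\lim\|g_k\|=0$.
- Under the same line search, the number of iterations needed to reach $\|g_k\|\le\varepsilon$ is
$$O\!\left(\frac{L(f(x_0)-\min f)}{\varepsilon^2}\Big(1+\ln\frac{LD}{\varepsilon}\Big)^2\right).$$
Here $L$ bounds $t$ and the Hessian near the level set, and $D$ bounds the diameter of that set.
- We deduce from [2] that this bound is optimal over all choices of step lengths, up to the logarithmic factor.

The results have three restrictions. First, the steps are nonzero but may have either sign, and $f$ may increase temporarily within the initial level set, as in the watchdog technique [3]. Second, if (1) gives the indeterminate form $0/0$ or a zero direction, the method uses $-g_{k+1}$. The line search may lead to this case. Third, the line search is idealized. It knows $L$ and $D$, and it uses exact information about $f$ and its first two derivatives in an arbitrarily thin neighborhood of the current line. We bound iterations, not function evaluations.

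Section 2 describes how a step determines the next search line. Section 3 shows how to obtain a decrease of $f$ from an arbitrary search line. Section 4 defines the line search and proves the main theorem. Section 5 gives the lower bound.

## 2. The Dai–Liao family and its properties

Since steps may have either sign, only the line spanned by $d_k$ matters. We therefore clear the denominator in (1) and use

$$p_{k+1}=g_{k+1}^T(y_k-ts_k)\,d_k-(d_k^Ty_k)\,g_{k+1},\qquad
d_{k+1}=\begin{cases}p_{k+1},&p_{k+1}\ne0,\\-g_{k+1},&p_{k+1}=0.\end{cases} \tag{2}$$

Whenever (1) defines a nonzero direction, (2) defines the same line. The method terminates if a gradient vanishes.

A *state* consists of an iterate $x$ and its search line $x(\xi)=x+\xi u$, where $\|u\|=1$. Put $\varphi(\xi)=f(x(\xi))$. The *slope* of the state is $|\varphi'(0)|$, and its *value* is $\inf_{\xi\in\mathbb R}\varphi(\xi)$. A *restart* is a state whose line is parallel to $\nabla f(x)$.

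Any $\xi\neq0$ is a possible step, which we call a *stop*. Let $g(\xi)$ and $H(\xi)$ be the gradient and Hessian at $x(\xi)$, and put

$$\Delta(\xi)=\varphi'(\xi)-\varphi'(0),\qquad N(\xi)=g(\xi)^T\big(g(\xi)-g(0)-t\xi u\big).$$

For the stop $\xi$, the vector $p$ in (2) is $Nu-\Delta g$. Thus **a stop with $N=0$ produces a restart**. Where $N\ne0$, define

$$\kappa=\Delta/N,\qquad e=u-\kappa g,\qquad m=g^T(H-tI)e .$$

We omit the argument $\xi$ when it is clear. If $e=0$, the stop produces a restart. Otherwise the next line has direction $e$.

**Proposition 2.1.** *Let $\xi$ be a stop with $N\neq0$.*

1. *If $e\ne0$, the next line contains the point $x+\xi\kappa g(\xi)$. If $e=0$, this point is the new iterate itself.*
2. *Let $0<S\le\|g\|$. If $v=u-cg$ for some $c\in\mathbb R$ and $|g^Tv|\ge S$, then $|g^Tv|/\|v\|\ge S/\sqrt2$.*

*Proof.* The point in part 1 is $x(\xi)-\xi e$. For part 2, the component of $v$ orthogonal to $g$ has norm at most one. Hence $\|v\|^2\le1+(g^Tv)^2/\|g\|^2$, which gives the claim. □

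By part 1, two CG steps can act as one step from $x$ along a gradient evaluated elsewhere, much as in the extragradient method [12].

After a stop with $N\ne0$ and $e\ne0$, we may take a very short second step $he$ with $h>0$. We call it a *probe*. Put $g_h=\nabla f(x(\xi)+he)$. The numerator for the second step is

$$P(\xi,h)=g_h^T(g_h-g-the)=hm+o(h).$$

The corresponding vector $p$ in (2) satisfies

$$p/h\longrightarrow m\,e-(e^THe)\,g\qquad(h\downarrow0). \tag{3}$$

**Proposition 2.2.** *Let $J$ be a compact interval with $0\notin J$ on which $N\ne0$. Suppose that $a,b\in J$, that $m(a)<0$, and that $P(b,h)>0$ for all small $h>0$. The last condition holds if $m(b)>0$. Then a stop in $J$ and at most one probe produce a restart arbitrarily close to the segment $x(J)$.*

*Proof.* For small $h>0$ we have $P(a,h)<0<P(b,h)$. By continuity, $P(\xi,h)=0$ for some $\xi\in J$. If $e(\xi)=0$, the stop $\xi$ produces a restart. Otherwise the probe $he(\xi)$ does. Since $e$ is bounded on $J$, the probe can be made arbitrarily short. □

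For $S>0$, call a stop $\xi$ **$S$-steep** if this stop and at most one probe can produce states of slope at least $S/2$ arbitrarily close to $x(\xi)$. The next proposition is our main tool. It says that where no steep stop is available, $f$ satisfies differential inequalities along the line.

**Proposition 2.3.** *Suppose that $\xi\neq0$ is not $S$-steep, that $S\le\|g\|$, and that $\max\{t,\|H\|\}\le L$. Put $q=|\varphi'|+S$. Then $N\ne0$, $e\ne0$, $|\kappa|\le q/\|g\|^2$, and*

$$\big|(\|g\|^2)'-2m\big|\le4Lq, \tag{4}$$

$$|\varphi''|\le\frac{q\,(2|m|+3Lq)}{\|g\|^2}, \tag{5}$$

$$|\varphi''|\le\frac{16Lq}{\|g\|}. \tag{6}$$

*Proof.* A restart at $x(\xi)$ would have slope $\|g\|\ge S$, so $N\ne0$ and $e\ne0$. Proposition 2.1 gives $|g^Te|<S$. Since $g^Te=\varphi'-\kappa\|g\|^2$, the bound on $\kappa$ follows.

If $m\ne0$, put $\tilde\kappa=\kappa+e^THe/m$. The limit in (3) is then $m(u-\tilde\kappa g)$. Applying the same argument to short probes gives $|\tilde\kappa|\le q/\|g\|^2$.

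If $m=0$, then $e^THe=0$, since otherwise the slope after a probe would tend to $\|g\|$ by (3). In this case put $\tilde\kappa=\kappa$.

In both cases $e^THe=(\tilde\kappa-\kappa)m$. Substituting $u=e+\kappa g$, we get

$$\tfrac12(\|g\|^2)'=g^THu=m+t\,g^Te+\kappa\,g^THg,$$

$$\varphi''=u^THu=(\kappa+\tilde\kappa)m+2t\kappa\,g^Te+\kappa^2g^THg .$$

These identities give (4) and (5). Finally, (4) gives $|m|\le L\|g\|+2Lq$, and $q\le2\|g\|$. Inserting both bounds in (5) gives (6). □

## 3. Decreasing the objective from an arbitrary state

**Assumption 3.1.** The function $f$ belongs to $C^2(\mathbb R^n)$, $g_0\ne0$, and the level set $\Omega=\{x:f(x)\le f_0\}$ is bounded, where $f_0=f(x_0)$.

Let $D$ bound the diameter of $\Omega$. Let $L\ge t$ bound $\|\nabla^2f\|$ at all points within distance $D$ of $\Omega$. Put $F=f_0-\min f$.

**Remark 3.2.** We use the following facts without further comment.

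- On $\Omega$ we have $\|\nabla f\|\le LD$, because $\Omega$ contains a minimizer.
- If $x\in\Omega$ and $\|v\|\le D$, then $f(x+v)\le f(x)+\nabla f(x)^Tv+\frac L2\|v\|^2$. In particular, a restart at $x$ has value at most $f(x)-\|\nabla f(x)\|^2/(2L)$.
- If $x\in\Omega$ and $f(z)<f_0$, then $\|z-x\|<D$, because $z$ is interior to $\Omega$.

Fix $0<\varepsilon\le LD$ and put

$$\ell=1+\ln\frac{LD}{\varepsilon},\qquad E=\frac{10^{-5}\varepsilon^2}{L\ell},\qquad S_0=\frac{E}{2D}. \tag{7}$$

Call a state **falling** if $u$ can be oriented so that $\varphi'(0)\le S_0$ and $N(\xi)\le0$ for arbitrarily small $\xi>0$. For HS this means roughly that the gradient norm decreases in a direction in which $f$ does not rise quickly.

The next three lemmas form one cycle of the line search. The first moves close to the minimum value on the line. The second obtains a decrease from a falling state. The third deals with all other states.

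**Lemma 3.3.** *Consider a state with $\|\nabla f(x)\|>\varepsilon$ and value $V\le f_0-E$. At most two steps, with $f\le V+E/2$ at the new iterates, lead to a gradient of norm at most $\varepsilon$, to a falling state, or to a state of slope at least $S_0/2$.*

*Proof.* Let $\xi_*$ minimize $\varphi$, and orient $u$ so that $\xi_*\ge0$. If $\|g(\xi_*)\|\le\varepsilon$, then $\xi_*\neq0$ and we step there. Assume otherwise.

Call a stop *usable* if it is $S_0$-steep, or if $N\ne0$ and $m\ne0$. Let $\bar\xi\in[\xi_*,\xi_*+D]$ be maximal such that on $(\xi_*,\bar\xi)$ no stop is usable, $|\varphi'|<S_0$, and $\|g\|^2>\varepsilon^2/2$.

On this interval $m=0$ and $q\le2S_0$. By (4) and (5),

$$|(\|g\|^2)'|\le8LS_0,\qquad|\varphi''|\le24LS_0^2/\varepsilon^2 .$$

Since $\varphi'(\xi_*)=0$ and $LS_0D\le10^{-5}\varepsilon^2$, we get $|\varphi'|\le S_0/2$ and $\|g\|^2\ge0.9\,\varepsilon^2$ on $[\xi_*,\bar\xi]$. Hence $\varphi(\bar\xi)\le V+E/4<f_0$, and so $\bar\xi<\xi_*+D$. By maximality, every neighborhood of $\bar\xi$ contains a usable stop.

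Take one with $\varphi<V+E/2$. If it is steep, we are done. Otherwise the new state has slope less than $S_0/2$, and its function $N$ has derivative $\pm m/\|e\|\ne0$ at zero. This function is negative on one side of zero, so the new state is falling. □

**Lemma 3.4.** *Consider a falling state with $\|\nabla f(x)\|>\varepsilon$ and $f(x)+A\le f_0$, where $A=\varepsilon^2/(4L)$. One step, with $f\le f(x)+A$ at the new iterate, leads to a gradient of norm at most $\varepsilon$ or to a state of value at most $f(x)-E$.*

*Proof.* Orient $u$ as in the definition of a falling state. Let $b\le D$ be the first positive point with $\varphi(b)=\varphi(0)+A$.

If $\|g\|\le\varepsilon$ somewhere in $(0,b]$, we step there. Otherwise, if $N$ has a zero in $(0,b]$, we obtain a restart of value at most $f(x)+A-\varepsilon^2/(2L)=f(x)-A$. So we may assume that $\|g\|>\varepsilon$ and $N<0$ on $(0,b]$.

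We claim that the set

$$Z=\{\xi\in(0,b]:\ \xi\Delta\ge\min\{E,|N|/L\}\}$$

is nonempty. If it were empty, then $\Delta\le\min\{L\xi,E/\xi\}$ on $(0,b]$, and

$$A=\int_0^b\varphi'\le S_0D+E\Big(\tfrac12+\ln\big(D\sqrt{L/E}\big)\Big)\le8E\ell<A,$$

a contradiction.

Put $\alpha=-\xi\kappa=\xi\Delta/|N|$. By Proposition 2.1, the line after the stop $\xi$ contains both $x(\xi)$ and $x-\alpha g(\xi)$.

Suppose first that $\inf Z=0$. For small $\xi\in Z$ we have $\alpha\ge1/L$. The next line then contains

$$x+\Big(1-\frac1{L\alpha}\Big)\xi u-\frac{g(\xi)}L .$$

This point tends to $x-g(0)/L$ as $\xi\to0$. So a sufficiently small $\xi\in Z$ gives the required value.

Otherwise take $\xi=\inf Z>0$. By continuity $\xi\Delta=\min\{E,|N|/L\}$. Thus $0<\alpha\le1/L$, and either $\alpha|N|=E$ or $\alpha=1/L$. Also $\xi\varphi'(\xi)\le E+S_0D\le2E$, so

$$g(0)^Tg(\xi)=\|g(\xi)\|^2+|N|-t\xi\varphi'(\xi)\ge\tfrac34\|g(\xi)\|^2+|N| .$$

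It follows that

$$f\big(x-\alpha g(\xi)\big)\le f(x)-\alpha|N|-\tfrac14\alpha\|g(\xi)\|^2\le f(x)-E.\qquad\square$$

For a state of slope $\nu$, define the potential

$$\Pi=\nu\,\|\nabla f(x)\|^{100}.$$

**Lemma 3.5.** *Consider a state with $x\in\Omega$, $\|\nabla f(x)\|>\varepsilon$ and slope $\nu>0$. Suppose that it is not falling and that its value exceeds $f(x)-E$. At most two steps, with $f\le f(x)$ at the new iterates, lead to a restart, to a falling state, or to a state with potential at least $2\Pi$.*

*Proof.* Orient $u$ so that $\varphi'(0)=-\nu$, and put $\Gamma=\|g(0)\|$. Let $T$ be the first positive point with $\varphi'(T)=-\nu/2$. Then $T\ge\nu/(2L)$ and

$$\frac{\nu^2}{4L}\le\int_0^T|\varphi'|<E\le\frac{10^{-5}\Gamma^2}L . \tag{8}$$

In particular, $8\nu<\Gamma/10$.

The state is not falling, so $N>0$ for small $\xi>0$. A zero of $N$ in $(0,T]$ gives a restart, so assume that $N>0$ there. Then $\kappa(T)>0$ and $g^Te<-\nu/2$ at $T$. By Proposition 2.1, the stop $T$ gives a state of slope at least $\nu/(2\sqrt2)$.

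If this state is falling, we are done. Otherwise $P(T,h)>0$ for all small $h>0$. If in addition $m<0$ somewhere in $(0,T)$, Proposition 2.2 gives a restart. It remains to treat the case $m\ge0$ on $(0,T)$.

Let $\bar\xi\le T$ be maximal such that $(0,\bar\xi)$ contains no $8\nu$-steep stop. We apply Proposition 2.3 with $S=8\nu$, so that $q\le17|\varphi'|$. As long as $\|g\|\ge8\nu$, inequality (4) gives $(\|g\|^2)'\ge-68L|\varphi'|$. By (8) and continuity,

$$\|g\|^2>0.999\,\Gamma^2\quad\text{on }[0,\bar\xi].$$

If $\bar\xi<T$, a steep stop near $\bar\xi$ gives slope at least $4\nu$. It multiplies $\Pi$ by at least $4\cdot0.999^{50}>2$.

If $\bar\xi=T$, then (4), (5) and $m\ge0$ give

$$\frac{\varphi''}{|\varphi'|}\le17\,\frac{2m+3Lq}{\|g\|^2}\le17\,\frac{(\|g\|^2)'+7Lq}{\|g\|^2}\quad\text{on }(0,T).$$

Integrating and using (8), we obtain

$$\ln2\le17\Big(\ln\frac{\|g(T)\|^2}{\Gamma^2}+0.0012\Big).$$

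Hence $\ln(\|g(T)\|^2/\Gamma^2)>0.039$. The stop $T$ multiplies $\Pi$ by at least $e^{1.95}/(2\sqrt2)>2$. □

**Theorem 3.6.** *Let Assumption 3.1 hold. Consider a state with $\|\nabla f(x)\|>\varepsilon$ and value $V\le f_0-\varepsilon^2/(3L)$. At most $305\,\ell$ steps, with $f\le V+\varepsilon^2/(3L)$ at the new iterates, lead to a gradient of norm at most $\varepsilon$ or to a state of value at most $V-E/2$.*

*Proof.* We finish as soon as either goal is reached. First apply Lemma 3.3. Then apply Lemma 3.5 repeatedly until a falling state occurs.

All these iterates have $f\le V+E/2$. So a state of value at most $f(x)-E$ reaches the second goal. This includes every restart with gradient norm greater than $\varepsilon$. From a falling state, Lemma 3.4 reaches one of the goals in one more step.

When Lemma 3.5 is first used, $\Pi\ge\frac12S_0\varepsilon^{100}$. At all times $\Pi\le(LD)^{101}$. So the number of doublings is at most

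$$\log_2\big(4\cdot10^5\,\ell\,(LD/\varepsilon)^{102}\big)\le149\,\ell .$$

The total number of steps is at most $2+298\,\ell+2+1$. □

We call this procedure an **$\varepsilon$-cycle**. Cycles are enough for the complexity bound. They do not give strong convergence, because a cycle may visit a large gradient while gaining only $E/2$. We now show that every visit to a large gradient can be turned into a fixed decrease.

Fix $0<\gamma\le LD$ and put $\rho=\gamma/(4000L)$.

**Lemma 3.7.** *Consider a state with $x\in\Omega$, $\|\nabla f(x)\|\ge\gamma/3$ and slope at least $\nu>0$. At most $\log_2(LD/\nu)$ steps, with $f\le f(x)$ at the new iterates, lead to a state of value at most $f(x)-\rho\nu$.*

*Proof.* We proceed in rounds $i=0,1,\dots$. Round $i$ starts with slope $\nu_i\ge4^i\nu$ and will move the iterate by less than $2\rho4^{-i}$.

Define $T$ for the current state as in the proof of Lemma 3.5. If $T\ge2\rho4^{-i}$, then $\varphi(T)\le f(x)-\rho\nu$ and we are done.

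Otherwise $\nu_i\le2LT<\gamma/1000$. The segment $x([0,T])$ lies within $8\rho/3$ of the original iterate, so $\|g\|\ge\gamma/4$ on it. If $(0,T)$ contained no $8\nu_i$-steep stop, (6) would give

$$\ln2=\int_0^T\frac{\varphi''}{|\varphi'|}\le\frac{1088\,LT}\gamma<0.55,$$

which is false. So at most two steps give slope at least $4\nu_i$ and complete the round. Slopes never exceed $LD$, which bounds the number of rounds. □

**Theorem 3.8.** *Let Assumption 3.1 hold and let $\eta>0$. There are $\omega\in(0,\eta]$ and $M\ge1$, depending only on $\gamma,\eta,L,D$, with the following property. From any state with $\|\nabla f(x)\|\ge\gamma$ and $f(x)+\eta\le f_0$, at most $M$ steps, with $f\le f(x)+\eta$ at the new iterates, lead to a state of value at most $f(x)-\omega$.*

*Proof.* Let $c=f(x)$ for the given state, and put $K=8/\rho$. Define $\lambda_2>0$ by

$$\lambda_2e^{KD}=\min\{\gamma^2/(100LD),\ K\eta/4\}.$$

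*Step 1: exploring a line.* Let $0<\lambda\le\lambda_2$. Suppose that the current line contains a point $z=x(\xi_0)$ with

$$\|g(\xi_0)\|\ge\tfrac34\gamma,\qquad|\varphi'(\xi_0)|\le\lambda,\qquad f(z)\le c+\eta/2. \tag{9}$$

Put $S(\xi)=\lambda e^{K|\xi-\xi_0|}$, and let $W$ be the closure of the set of stops $\xi$ that are $S(\xi)$-steep. Move from $\xi_0$ in each direction until $\xi\in W$, or $\|g\|=\gamma/2$, or $|\xi-\xi_0|=D$.

On the way, except possibly at $\xi=0$, inequality (6) gives $|\varphi''|\le\frac K2(|\varphi'|+S)$. Gronwall's inequality then yields

$$|\varphi'|\le S,\qquad\varphi\le f(z)+S/K<f_0 .$$

In particular, the distance $D$ is not reached.

Suppose that $W$ is reached. For some $S\in[\lambda,\lambda e^{KD}]$, at most two steps give a state with gradient norm at least $\gamma/3$, slope at least $S/2$, and

$$f\le f(z)+2S/K=f(z)+\rho S/4 .$$

Lemma 3.7 then gives value at most $f(z)-\rho\lambda/4$. Whenever this value is obtained, we say that the exploration *succeeds*.

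If $W$ is not reached, we have an interval $[\xi_-,\xi_+]$ around $\xi_0$ that does not meet $W$. The gradient norm equals $\gamma/2$ at its endpoints and is larger inside.

*Step 2: the exploration also succeeds if $0\notin(\xi_-,\xi_+)$.* By the mean value theorem there are $b\in(\xi_-,\xi_0)$ and $a\in(\xi_0,\xi_+)$ with

$$(\|g\|^2)'(b)\ge\frac{5\gamma^2}{16D},\qquad(\|g\|^2)'(a)\le-\frac{5\gamma^2}{16D}.$$

The right side of (4) is at most $8L\lambda e^{KD}\le0.08\,\gamma^2/D$. Hence $m(a)<0<m(b)$. Also $N\ne0$ on $[b,a]$ by Proposition 2.3.

Proposition 2.2 now gives a restart with gradient norm at least $\gamma/3$ and $f\le f(z)+2\lambda e^{KD}/K$. Its value is lower than its function value by at least $\gamma^2/(18L)$. So its value is at most $f(z)-\rho\lambda/4$.

*Step 3: moving the iterate out of the interval.* Let $\lambda_1\in(0,\lambda_2]$ be chosen below. If the given state has slope at least $\lambda_1$, apply Lemma 3.7. Otherwise explore with $z=x$ and $\lambda=\lambda_1$.

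If $W$ is not reached, take the stop $\xi_+$. By Proposition 2.3,

$$|\kappa(\xi_+)|\le8\lambda_1e^{KD}/\gamma^2 .$$

So the new line has direction $u+O(\lambda_1)$, and by Proposition 2.1 it contains a point $z=x+O(\lambda_1)$. The implied constants depend only on $\gamma,L,D$.

We can therefore choose $\lambda_1$, depending only on $\gamma,\eta,L,D$, so that $z$ satisfies (9) on the new line with $\lambda=\lambda_2$, and also $f(z)\le c+\rho\lambda_2/8$. Explore from this point. The current iterate has gradient norm exactly $\gamma/2$, so it cannot lie inside the new interval. By Steps 1 and 2, this exploration succeeds.

In every case all new iterates have $f\le c+\eta$, and the final value is at most $c-\rho\lambda_1/8$. The number of steps is at most $3+\log_2(2LD/\lambda_1)$. Take $\omega=\min\{\eta,\rho\lambda_1/8\}$. □

## 4. The line search and its global convergence

Put $\varepsilon_j=2^{-j}\|g_0\|$ for $j\ge1$, and $\eta_1=\|g_0\|^2/(6L)$. For $i=1,2,\dots$, let $\omega_i$ and $M_i$ be given by Theorem 3.8 with $\gamma=\varepsilon_i$ and $\eta=\eta_i$, and put $\eta_{i+1}=\omega_i/4$. We call the procedure of that theorem a **correction of level $i$**. The sequence $\omega_i$ decreases, and

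$$\sum_{r>i}\eta_r\le\frac{\omega_i}3,\qquad\sum_{r\ge1}\eta_r\le\frac{2\|g_0\|^2}{9L}. \tag{10}$$

Let $I_j$ be the largest $i$ with $1\le i<j$ and

$$(M_1+\dots+M_i)\,\varepsilon_j^2/L\le\omega_i, \tag{11}$$

with $I_j=0$ if there is none. Then $I_j\to\infty$. Condition (11) permits a correction only when its decrease pays for the steps it uses.

**Algorithm 4.1.** Start from $x_0$ and $d_0=-g_0$, and compute all directions by (2). For $j=1,2,\dots$, carry out stage $j$ as follows.

1. While the current gradient norm exceeds $\varepsilon_j$, run an $\varepsilon_j$-cycle, subject to rules 2 and 3.
2. After each step, find the smallest $i\le I_j$, if there is one, such that the new gradient norm is at least $\varepsilon_i$. If no correction of level at most $i$ is running, abandon the running procedure and start a correction of level $i$.
3. When a correction is completed, the interrupted cycle counts as finished.

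**Theorem 4.2.** *Let Assumption 3.1 hold. Algorithm 4.1 is well defined, each stage is finite, and all iterates lie in $\Omega$.*

*Proof.* The initial value satisfies $V_0\le f_0-\|g_0\|^2/(2L)$. Consider a cycle in stage $j$ that starts with value $V$, and suppose inductively that

$$V\le V_0+\sum_{r<j}\frac{\varepsilon_r^2}{3L}. \tag{12}$$

The corrections within one cycle have strictly decreasing levels. By (10) and (12), the upper bounds on $f$ in Theorems 3.6 and 3.8 never exceed

$$V_0+\frac{\|g_0\|^2}{9L}+\frac{2\|g_0\|^2}{9L}<f_0 .$$

So both theorems apply whenever they are called.

Suppose that the cycle is interrupted and that its last correction has level $i$. By (10) and (11), this correction starts at a point with

$$f\le V+\frac{\varepsilon_j^2}{3L}+\sum_{r>i}\eta_r\le V+\frac{2\omega_i}3 .$$

Hence the final value $V_+$ satisfies

$$V_+\le V-\frac{\omega_i}3\le V-(M_1+\dots+M_{I_j})\frac{\varepsilon_j^2}{3L}. \tag{13}$$

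Let $E_j$ and $\ell_j$ be the quantities (7) for $\varepsilon=\varepsilon_j$. An uninterrupted cycle either lowers the value by at least $E_j/2$, or ends the stage and raises the value by at most $\varepsilon_j^2/(3L)$. Thus (12) persists. Values are bounded below by $\min f$, so the stage is finite. □

We can now prove the main result.

**Theorem 4.3.** *Let Assumption 3.1 hold and let $t\ge0$ be fixed. The method (2), with the line search of Algorithm 4.1, either terminates at a stationary point or satisfies*

$$\lim_{k\to\infty}\|g_k\|=0 .$$

*Moreover, there is an absolute constant $C$ such that, for every $0<\varepsilon<\|g_0\|$, some iterate with index*

$$k\le C\,\frac{LF}{\varepsilon^2}\Big(1+\ln\frac{LD}\varepsilon\Big)^2 \tag{14}$$

*satisfies $\|g_k\|\le\varepsilon$.*

*Proof.* We first prove (14). In stage $j$, each uninterrupted cycle except possibly the last uses at most $305\,\ell_j$ steps and lowers the value by at least $E_j/2$. An interrupted cycle uses at most $305\,\ell_j+M_1+\dots+M_{I_j}$ steps and satisfies (13). In both cases, the number of steps is at most $612\,\ell_j/E_j$ times the decrease in value.

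The total decrease in one stage is at most $F$. So stage $j$ has at most

$$\frac{612\,\ell_jF}{E_j}+305\,\ell_j\le C_1\frac{LF\ell_j^2}{\varepsilon_j^2}$$

steps, with an absolute constant $C_1$. Here we used $F\ge\|g_0\|^2/(2L)$.

Choose $j$ with $\varepsilon/2<\varepsilon_j\le\varepsilon$. The bounds grow by a factor of at least four from one stage to the next. Summing them up to stage $j$ gives (14).

Now suppose that the run is infinite, and fix $i$. All sufficiently late stages have $I_j\ge i$. In such a stage, an iterate with $\|g_k\|\ge\varepsilon_i$ belongs to an interrupted cycle whose last correction has level at most $i$. By (13), this cycle lowers the value by at least $\omega_i/3$.

The increases in value over all cycles add up to at most $\|g_0\|^2/(9L)$, and the values are bounded below. So there are only finitely many such cycles, each with finitely many steps. Therefore $\|g_k\|<\varepsilon_i$ for all large $k$. Since $i$ is arbitrary, $\|g_k\|\to0$. □

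## 5. Sharpness of the iteration bound

We use the following construction of Carmon, Duchi, Hinder and Sidford [2]. For every $n$ there is a $C^\infty$ function $\bar f$ on $\mathbb R^n$ with these properties, where superscripts denote coordinates.

- The Hessian norm is bounded by an absolute constant, and $\bar f(0)-\inf\bar f\le12n$.
- If $x$ is supported on the first $k$ coordinates, then $\nabla\bar f(x)$ is supported on the first $k+1$.
- If $|x^{(n)}|<1$, then some $j$ satisfies both $|x^{(j)}|<1$ and $|\partial_j\bar f(x)|>1$.

**Proposition 5.1.** *Fix $t\ge0$. For every $n$ there are a function on $\mathbb R^n$ satisfying Assumption 3.1 and a tolerance $\varepsilon<\|g_0\|$, with $LF/\varepsilon^2=O(n)$ and $LD/\varepsilon=O(n)$, such that the method (2) has $\|g_k\|>\varepsilon$ for all $k<n$, whatever step lengths are used.*

*Proof.* Fix a $C^2$ function $\psi\ge0$ on $\mathbb R$ that has bounded second derivative, vanishes on $[-1,1]$, and satisfies $\psi(r)\ge|r|-2$. Put

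$$\varepsilon=\max\{1,t\},\qquad x_0=0,\qquad f(x)=\varepsilon\Big(\bar f(x)+\sum_{j=1}^n\psi\big(x^{(j)}\big)\Big).$$

We may take $L=O(\varepsilon)$, and $F\le12n\varepsilon$. Every point of $\Omega$ has $\|x\|_1\le14n$, so we may take $D=28n$.

Each direction $d_k$ lies in the span of $g_0,\dots,g_k$. By induction, $x_k$ is supported on the first $k$ coordinates. For $k<n$, the third property gives a coordinate $j$ at which $\psi'$ vanishes and $|\partial_jf(x_k)|>\varepsilon$. □

On these problems (14) is $O(n\log^2n)$, while at least $n$ iterations are necessary.

## 6. Conclusion

For $C^2$ functions with a bounded initial level set, we obtained the following results for the HS method and the DL family in the form (2).

- An idealized two-sided nonmonotone line search gives strong global convergence without truncating the CG parameter.
- The same line search attains the worst-case iteration complexity of the gradient method up to a squared logarithm, and no choice of step lengths can improve the exponent.

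We do not know whether the logarithmic factor or the zero-vector rule in (2) can be removed from Theorem 4.3. Our results also do not cover line searches restricted to positive monotone steps, and they give no bound on the number of function evaluations.
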